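# A two-thirds power law for learning discounted cost constrained Markov decision processes with function approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained Markov decision processes; Infinite horizon discounted cost criterion; Function approximation; Actor–critic algorithm; Sample complexity

## Abstract

We study how much data function approximation can save when a discounted cost constrained Markov decision process is learned from one trajectory. There are $M$ state–action pairs, and the actor and critic are Lipschitz in $d$ parameters each. We assume that the trajectory mixes and covers the actor's policies. We give a batch actor–critic algorithm that, with high probability, does not return an infeasible policy, however poor the features are. Suppose the critic can represent the values of one policy that meets the constraints with a margin. The algorithm then nearly matches that policy after $\tilde O(d^{1/3}M^{2/3})$ transitions, up to factors polynomial in the horizon, mixing time, coverage constant and inverse accuracy. A sufficiently small root mean square Bellman error $\eta$ adds a term of order $\eta^2M$.

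Both terms are necessary up to logarithms. The first is needed from a passively observed trajectory at horizon $O(\log M)$, even if the features are known to be exact. A learner that guarantees feasibility for arbitrary features needs $\tilde\Omega(M^{2/3}+\eta^2M)$ transitions without resets, even if it chooses its own actions. All our bounds concern samples, not running time.

## 1. Introduction

In a constrained Markov decision process (C-MDP), one minimizes an expected cost while keeping several other expected costs below given levels [1]. Bhatnagar [2] gave the first actor–critic algorithm with function approximation for the discounted version of this problem. It couples a temporal difference (TD) critic, a simultaneous perturbation actor and a Lagrange multiplier recursion, and its analysis is asymptotic. The purpose of the features is to avoid the look-up table of earlier schemes such as [3].

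A critic with few features is in general biased, and in a constrained problem the bias can decide whether the final policy is feasible. Moreover, a discounted constraint refers to a given initial distribution, whereas the critic is trained on whatever states the trajectory visits. We therefore ask how long a trajectory must be before one can return a good policy that really is feasible. In particular, can it be much shorter than the number $M$ of entries in the look-up table?

Finite-sample bounds for look-up tables are at least linear in the number of states; see [4] for C-MDPs. Known bounds that are free of $M$ use more than exact features and coverage. They assume, for example, closure of the critic class under Bellman operators [5,6], a model of density ratios [7], a stronger form of coverage [8], or linear action values for all policies [9]. Estimation with resets is studied in [10]. Foster, Krishnamurthy, Simchi-Levi and Xu [11] proved that with exact features and coverage alone, $\Omega(M^{1/3})$ independent transitions can be necessary. Jia, Rakhlin, Sekhari and Wei [12] showed that policy evaluation remains hard with trajectory data. To our knowledge, no upper bound of order $M^{1-c}$ with $c>0$ fixed was known in this setting.

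We show that the correct exponent is $2/3$. Let $d$ be the number of parameters. Under mixing, coverage and Lipschitz assumptions (Assumptions 1–3), we obtain the following.

* Our algorithm guarantees feasibility for arbitrary features. It comes within $\varepsilon$ of any policy in the class that has constraint margin $\varepsilon$ and Bellman error $\eta$ sufficiently small relative to $\varepsilon$. For fixed discount factor, mixing time and coverage, it needs $\tilde O(d^{1/3}M^{2/3}\varepsilon^{-4/3}+\eta^2M\varepsilon^{-2}+d\varepsilon^{-4})$ transitions (Theorem 1).
* From a passively observed trajectory, $\tilde\Omega(d^{1/3}M^{2/3})$ transitions are necessary even with exact features. This holds for $d$ up to order $M/\log^2M$, with horizon and mixing time $O(\log M)$ (Theorem 2).
* For the unconstrained problem of [5,11], with independent transitions from an unknown law and $2^d$ candidate value functions, the sample complexity at a fixed accuracy is $\Theta(d^{1/3}M^{2/3})$ for $d$ up to order $M$. No logarithms are lost here (Theorem 3).
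* With one constraint, fixed $d$ and $\varepsilon\ge M^{-1/7}$, the first two terms of the upper bound are necessary up to logarithms, including their dependence on $\varepsilon$ and $\eta$. This holds for every learner without resets that guarantees feasibility, even one that chooses its actions (Theorem 4).

The critic multiplies the TD errors observed on two visits to the same state–action pair. This is Baird's double sampling [13], with the second sample supplied by chance repetition. The actor is pessimistic in the manner of [14]. The exponent $2/3$, and the use of frequent elements to mask repetitions of rare ones, come from closeness testing of distributions [15–18]. Our hard instances also use the planted sets of [11], a long corridor related to the reduction in [12], and moment matching as in [19,20]. The main new step is Lemma 3, which shows that the masking survives when repetitions link observations across many stages of a Markov chain.

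Section 2 describes the framework and Section 3 the algorithm. Section 4 contains the analysis, and Section 5 concludes.

## 2. The framework and problem formulation

The state space $S$ and the action sets $A(i)$ are finite, and there are at most $M$ pairs $x=(i,a)$. Choosing $a$ in state $i$ produces costs $g_0,\dots,g_N\in[0,1]$ and a next state $j$, whose joint law depends only on $(i,a)$. We call $(i,a,g_0,\dots,g_N,j)$ a *transition*. The case $N=0$ is allowed.

Fix an initial distribution $\beta$ and a discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The actor ranges over stationary randomized policies (SRPs) $\pi^\theta$, $\theta\in[0,1]^d$. Let

$$J_k(\theta)=E\Big[\sum_{t\ge0}\gamma^tg_k(t)\ \Big|\ X_0\sim\beta,\ \pi^\theta\Big].$$

We wish to minimize $J_0(\theta)$ subject to $J_k(\theta)\le\alpha_k$ for $k=1,\dots,N$.

The learner observes $n$ consecutive transitions under a fixed SRP $\pi_0$, from an arbitrary initial state.

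**Assumption 1.** Under $\pi_0$, the laws of $X_\tau$ from any two initial states are within total variation distance $1/2$.

Let $\mu$ be the resulting stationary law of the state–action pair. It is unknown to the learner. For an SRP $\pi$, let $\nu^\pi(x)=(1-\gamma)\sum_t\gamma^tP((X_t,A_t)=x\mid X_0\sim\beta,\pi)$.

**Assumption 2.** For all $\theta$ and $x$, $\nu^{\pi^\theta}(x)\le C\mu(x)$.

The critic ranges over functions $Q_v$, $v\in[0,1]^d$, of the state–action pair. They may be linear in given features, but need not be.

**Assumption 3.** We have $0\le Q_v\le H$. For some $R\ge1$,

$$\|Q_v-Q_{v'}\|_\infty\le RH\|v-v'\|_\infty,\qquad \max_i\|\pi^\theta(i,\cdot)-\pi^{\theta'}(i,\cdot)\|_1\le R\|\theta-\theta'\|_\infty .$$

The learner knows the state and action sets, $\beta,\gamma,\alpha_k,\pi_0$, the two parameterizations, and $\tau,C,R$. The TD error of a transition is

$$\delta_k^{\theta,v}=g_k+\gamma\sum_{a'}\pi^\theta(j,a')Q_v(j,a')-Q_v(i,a)\in[-H,H].$$

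Its conditional mean given $x=(i,a)$ is the Bellman residual $e_k^{\theta,v}(x)$. We measure the quality of the features at $\theta$ by

$$\eta(\theta)=\max_{0\le k\le N}\ \min_v\Big(\sum_x\mu(x)\,e_k^{\theta,v}(x)^2\Big)^{1/2}.$$

This is zero if the critic can represent the $N+1$ action-value functions of $\pi^\theta$. The algorithm is not given any bound on it.

A learner returns a parameter or declines to do so. It is *$\xi$-safe* if, on every instance satisfying Assumptions 1–3, it returns an infeasible parameter with probability at most $\xi$.

An *$\varepsilon$-benchmark* is a minimizer $\theta^\circ$ of $J_0$ subject to $J_k\le\alpha_k-\varepsilon$ for $k=1,\dots,N$. When one exists, a parameter $\theta$ is *$\varepsilon$-good* if it is feasible and $J_0(\theta)\le J_0(\theta^\circ)+\varepsilon$.

## 3. The constrained actor–critic algorithm

Fix $\xi\in(0,1)$ and set

$$\ell=1+\tau\lceil\log_2(2n/\xi)\rceil,\qquad m=\lfloor n/\ell\rfloor,$$

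$$\Lambda=2d\log(2Rm)+\log\frac{8(N+1)}{\xi},\qquad b=8H^2\sqrt{m\Lambda}.$$

We assume $m\ge2$; otherwise the algorithm declines.

**Step 1 (matching).** Retain every $\ell$-th transition. Among the retained transitions that start from the same pair $x$, match the first with the second, the third with the fourth, and so on. Discard those left unmatched.

**Step 2 (critic).** Define

$$T_k(\theta,v)=\sum_{\text{matched }(s,s')}\delta_k^{\theta,v}(s)\,\delta_k^{\theta,v}(s'),$$

$$B_k(\theta,v)=\frac{CH}{m}\sqrt{8(M+m)\,\big(T_k(\theta,v)+b\big)^+}.$$

Writing $Q_v(\beta,\theta)=\sum_{i,a}\beta(i)\pi^\theta(i,a)Q_v(i,a)$, the critic reports

$$U_k(\theta)=\min_v\{Q_v(\beta,\theta)+B_k(\theta,v)\}.$$

**Step 3 (actor).** Return a minimizer $\hat\theta$ of $U_0$ subject to $U_k(\theta)\le\alpha_k$ for $k=1,\dots,N$. Decline if no $\theta$ satisfies these inequalities.

All the functions involved are continuous, so the minima are attained.

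The exponent has a simple explanation. Pairs of probability about $1/M$ produce about $m^2/M$ matches, and a residual of size $\varepsilon$ contributes $\varepsilon^2$ to each. More frequent pairs can add noise of order $\sqrt{md}$. The two quantities balance when $m^3\varepsilon^4\approx dM^2$.

## 4. Analysis

### 4.1. The upper bound

**Lemma 1.** *Under Assumption 2, $|J_k(\theta)-Q_v(\beta,\theta)|\le CH\sum_x\mu(x)|e_k^{\theta,v}(x)|$.*

**Proof.** Along a trajectory of $\pi^\theta$ started from $\beta$, the expected discounted sum of TD errors telescopes. This gives

$$J_k(\theta)-Q_v(\beta,\theta)=H\sum_x\nu^{\pi^\theta}(x)\,e_k^{\theta,v}(x).\tag{1}$$

Now apply Assumption 2. □

**Lemma 2.** *Draw $m\ge2$ independent transitions whose pairs have law $\mu$, and match them as in Step 1. Let $\delta$ be a function of a transition with $|\delta|\le H$ and conditional mean $e(x)$. Let $T$ be the sum of the products of $\delta$ over the matches. Then*

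$$\Big(\sum_x\mu(x)|e(x)|\Big)^2\le\frac{8(M+m)}{m^2}\,ET,\qquad ET\le\frac m2\sum_x\mu(x)e(x)^2,\tag{2}$$

*and $P(|T-ET|>2H^2\sqrt{mt})\le4e^{-t}$ for all $t>0$.*

**Proof.** Let $n_x$ count the transitions from $x$. Given the sequence of pairs, the products are independent, and the conditional mean of $T$ is

$$T'=\sum_x\lfloor n_x/2\rfloor e(x)^2 .$$

Thus $ET=\sum_xw(x)e(x)^2$ with $w(x)=E\lfloor n_x/2\rfloor\le m\mu(x)/2$. This is the second inequality in (2).

The number of visits to $x$ other than the first is at most $2\lfloor n_x/2\rfloor$. Using $(1-u)^s\le1/(1+su)$, we get

$$w(x)\ge\frac12\sum_{s=0}^{m-1}\mu(x)\big(1-(1-\mu(x))^s\big)\ge\frac{m^2\mu(x)^2}{8(1+m\mu(x))}.$$

Hence $\sum_{\mu(x)>0}\mu(x)^2/w(x)\le8(M+m)/m^2$. The first inequality follows by Cauchy–Schwarz.

There are at most $m/2$ products, each in $[-H^2,H^2]$. Hoeffding's inequality, applied conditionally, gives $P(|T-T'|>H^2\sqrt{mt})\le2e^{-t}$. Changing one pair changes $T'$ by at most $H^2$, so McDiarmid's inequality gives the same bound for $|T'-ET|$. □

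**Theorem 1.** *Let Assumptions 1–3 hold, let $m\ge2$, and put*

$$\Delta(\theta)=CH\sqrt{1+M/m}\,\Big(4\eta(\theta)+23H(\Lambda/m)^{1/4}\Big).$$

*With probability at least $1-\xi$,*

$$J_k(\theta)\le U_k(\theta)\le J_k(\theta)+\Delta(\theta)\quad\text{for all }\theta\text{ and }k.\tag{3}$$

*In particular, the algorithm is $\xi$-safe.*

*Further, let $0<\varepsilon\le H$. Suppose that $\theta^\circ$ satisfies $J_k(\theta^\circ)\le\alpha_k-\varepsilon$ for $k\ge1$, and that $\eta(\theta^\circ)\le\eta\le\varepsilon/(12CH)$. Then*

$$n=\tilde O\Big(\tau\Big[\Big(\frac{CH^2}{\varepsilon}\Big)^{4/3}d^{1/3}M^{2/3}+\Big(\frac{CH\eta}{\varepsilon}\Big)^2M+\Big(\frac{CH^2}{\varepsilon}\Big)^4d\Big]\Big)\tag{4}$$

*transitions suffice for the algorithm to return, with probability at least $1-\xi$, a feasible $\hat\theta$ with $J_0(\hat\theta)\le J_0(\theta^\circ)+\varepsilon$. Here $\tilde O$ hides factors polylogarithmic in the displayed quantities and in $N,R,1/\xi$.*

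**Proof.** Before each retained transition, the chain runs for $\ell-1$ unused steps. By Assumption 1, the conditional law of its pair, given the earlier retained transitions, is within $\xi/(2n)$ of $\mu$. The retained sample is therefore within total variation distance $\xi/2$ of an independent sample. It suffices to prove (3) for the latter with failure probability $\xi/2$.

The TD error is $3RH$-Lipschitz in $(\theta,v)$ for the maximum norm. Hence $T_k$ and $ET_k$ are $3mRH^2$-Lipschitz. Take a $1/(Rm)$-net of $[0,1]^{2d}$ with at most $(2Rm)^{2d}$ points, and apply Lemma 2 with $t=\Lambda$ to each point and each $k$. With probability at least $1-\xi/2$,

$$\sup_{k,\theta,v}|T_k-ET_k|\le2H^2\sqrt{m\Lambda}+6H^2\le b .$$

On this event, Lemma 1 and (2) give $|J_k(\theta)-Q_v(\beta,\theta)|\le B_k(\theta,v)$ for all $k,\theta,v$. Consequently $J_k\le U_k\le J_k+2\min_vB_k$.

For the $v$ that minimizes the mean square residual, $T_k+b\le m\eta(\theta)^2/2+2b$. Substituting this into $B_k$ gives $2B_k(\theta,v)\le\Delta(\theta)$, which proves (3).

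Finally, $\Delta(\theta^\circ)\le\varepsilon$ once $m$ exceeds a sufficiently large absolute constant times the bracket in (4), with $d$ replaced by $\Lambda$. Then $\theta^\circ$ is admissible in Step 3, and

$$J_0(\hat\theta)\le U_0(\hat\theta)\le U_0(\theta^\circ)\le J_0(\theta^\circ)+\varepsilon.\qquad\square$$

**Remark 1.** The bounds (3) hold for all $\theta$ at once. Step 3 may therefore be replaced by a local search, such as a simultaneous perturbation method. Any parameter it finds with $U_k\le\alpha_k$ for all $k\ge1$ is feasible on the event (3). Only the optimality guarantee uses global minimization.

### 4.2. Lower bounds with exact features

We first isolate the statistical experiment behind the construction. Let $K,m,W$ be positive integers. Put $h=2Km$ and $\zeta=h/W$, and assume

$$m\zeta^2\le10^{-5}.\tag{5}$$

There are $K$ disjoint *layers* of $2W+h$ states each. Every layer is partitioned, independently and uniformly at random, into states of three *types* $+,-,0$. The three parts have sizes $W_+=W_-=W$ and $W_0=h$. Let

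$$(\rho_+,\rho_-,\rho_0)=(1/6,\,1/3,\,1/2).$$

A *segment* is an interval of layers. Fix a finite family of segments, with repetitions allowed, such that at most $m$ meet any one layer. Some segments are marked *first*, and some that end in layer $K$ are marked *last*. We require that no first segment have a layer in common with a last segment.

First segments have type $+$. The other segments receive independent types with law $\rho$. In each of its layers, a segment visits an independent uniformly chosen state of its own type.

Each last segment then emits an *exit* in $\{+,-,*\}$. Its law $P_t$ depends on the segment's type $t$ and on a sign $\sigma\in\{+,-\}$:

* type $+$ emits $\sigma$;
* type $-$ emits $-\sigma$ or $*$, with probability $1/2$ each;
* type $0$ emits a uniformly distributed exit.

For both signs,

$$\rho_+(P_+-P_0)+\rho_-(P_--P_0)=0.\tag{6}$$

An observer sees the states visited by each segment and the exits, but not the types.

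**Lemma 3.** *The laws of the observations under $\sigma=+$ and $\sigma=-$ are within total variation distance $0.06$.*

**Proof.** Let $\mathcal G$ record which segments visit the same state in each layer. Its law does not depend on $\sigma$. Given $\mathcal G$, the names of the visited states form a uniformly random injection into each layer, independent of the types and exits. We may therefore ignore the names.

Join two segments if they share a state. All segments of a connected component have the same type. Call $\mathcal G$ *bad* if some component contains both a first and a last segment. Such a component contains a path of three distinct segments of type $+$. There are at most $K^2m^3$ choices of these segments and of the two layers in which they meet. Hence

$$P(\mathcal G\text{ is bad})\le K^2m^3/W^2=m\zeta^2/4.\tag{7}$$

Fix a $\mathcal G$ that is not bad, and a component that contains a last segment. Suppose it has $s$ segments, which make $a_j$ visits to $b_j$ distinct states in layer $j$. Connectedness gives

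$$f:=\sum_j(a_j-b_j)\ge s-1 .$$

Condition also on the types of all other components, and let $k_{jt}$ be the number of states of type $t$ that they occupy in layer $j$. The conditional probability that our component has type $t$ is proportional to

$$w_t=\rho_t^{\,s}\,W_t^{-f}u_t,\qquad u_t=\prod_j\prod_{i=0}^{b_j-1}\Big(1-\frac{k_{jt}+i}{W_t}\Big).$$

The product $u_t$ has at most $sK$ factors, each in $[1-m/W_t,1]$. We claim that the conditional law of this component's exits has $\chi^2$-divergence at most $144\zeta^2$ from the uniform law.

Suppose first that $s=1$. Then $f=0$, $|u_\pm-1|\le\zeta/2$ and $\sum_tw_t\ge1/4$. By (6), the law of the exit differs from $P_0$ by

$$\frac{1}{\sum_tw_t}\sum_{t=\pm}\rho_t(u_t-1)(P_t-P_0).$$

Since $\chi^2(P_t\|P_0)\le2$, the divergence is at most $2\zeta^2$.

Now suppose that $s\ge2$. Then $u_0\ge(1-1/(2K))^{sK}\ge2^{-s}$, so $w_0\ge4^{-s}h^{-f}$. Also $w_++w_-\le2^{-s}W^{-f}$. The conditional probability of a nonzero type is thus at most $2^s\zeta^{s-1}$. Type $0$ gives exactly uniform exits, and any law of at most $s$ exits has divergence at most $3^s$ from uniform. The divergence is therefore at most

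$$3^s(2^s\zeta^{s-1})^2=12(12\zeta^2)^{s-1}\le144\zeta^2 .$$

This proves the claim.

Order the components that contain last segments; there are at most $m$. Given $\mathcal G$ and the types of the other components, the exits of a component are independent of all earlier exits. Their law given only $\mathcal G$ and the earlier exits is thus a mixture of the laws just bounded.

By convexity and the chain rule, the Kullback–Leibler divergence of all the exits from uniform, given $\mathcal G$, is at most $144m\zeta^2$ under either sign. Pinsker's inequality and (7) bound the required distance by $2\sqrt{72m\zeta^2}+m\zeta^2/4$, which is below $0.06$ by (5). □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $2\le d\le cM/\log^2M$, there is a family of instances with at most $M$ pairs, $N=0$ and uniform $\pi_0$, such that:*

* *Assumptions 1–3 hold with $C=72$, $R=2$ and $\tau,H=O(\log M)$;*
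* *$Q_v$ is affine in $v$, and $\eta(\theta)=0$ for every $\theta$.*

*If $n\le c\,d^{1/3}M^{2/3}/\log^{4/3}M$, then every learner, even one that knows the family, fails to return a $1/200$-good parameter with probability at least $1/4$ on some instance.*

**Proof.** Set

$$D=d-1,\quad K=2\lceil\log_2M\rceil+20,\quad W=\Big\lfloor\frac M{8DK}\Big\rfloor,\quad m=\Big\lfloor\Big(\frac W{1000K}\Big)^{2/3}\Big\rfloor,\quad\gamma=1-\frac1{2K}.$$

For small $c$, we have $m\ge1$ and $n\le Dm/100$, and (5) holds.

*Construction.* The actions are $0$ and $1$. The cost is $g_0=(1+r)/2$, where $r=0$ unless stated otherwise. There is one *rest* state and there are $D$ blocks. Block $l$ has a sign $\sigma_l=\pm1$, an *entry* state, $K$ layers partitioned as above, two states $y_+,y_-$, and states $o_1,\dots,o_K$. The transitions are as follows.

1. At the entry, action $0$ leads to rest. Action $1$ leads to a uniform state of type $+$ in layer 1.
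2. In layer $j<K$, action $1$ keeps the type and action $0$ redraws it from $\rho$. The next state is uniform among the states of that type in layer $j+1$.
3. In layer $K$, either action draws an exit from $P_t$ with sign $\sigma_l$, where $t$ is the current type. The exits $+,-,*$ lead to $y_+,y_-,o_1$ respectively.
4. At $y_\pm$ we have $r=\pm1/6$, and the next state is rest.
5. At $o_j$ with $j<K$, action $1$ leads to $o_{j+1}$ and action $0$ to rest. At $o_K$ we have $r=\sigma_l\gamma^{1-K}/2$, and the next state is rest.
6. At rest, action $1$ stays. Action $0$ moves to a uniform entry with probability $1/K$ and otherwise stays.

Since $\gamma^K\ge1/2$, we have $|r|\le1$. The number of pairs is at most $8DKW\le M$. Let $\beta$ be uniform on the entries. The policy $\pi^\theta$ chooses action $1$ with probability $\theta_l$ at entry $l$, and with probability one elsewhere. The last coordinate of $\theta$ is unused.

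*The features are exact.* Consider discounted sums of $r$ under $\pi^\theta$. Rest has value $0$ and $o_1$ has value $\sigma_l/2$. The three types in layer $K$ have values

$$\gamma\,\frac{\sigma_l}6,\qquad \frac\gamma2\Big(-\frac{\sigma_l}6+\frac{\sigma_l}2\Big),\qquad\frac\gamma3\Big(\frac16-\frac16+\frac{\sigma_l}2\Big),$$

and these are equal. Every pair in layer $j$ therefore has value $\gamma^{K-j+1}\sigma_l/6$, whatever its type.

The action-value function of $r$ thus has the form $\phi_0+\sum_{l\le D}\sigma_l\phi_l+z\phi_d$ with $|z|\le1$. Here $\phi_0$ records the values $\pm1/6$ at the states $y_\pm$, and $\phi_d$ is the indicator of (rest, $0$). The functions $\phi_l$ have disjoint supports, are bounded by one, and depend on neither the signs nor the partitions. Hence

$$Q_v=\tfrac12\Big(H+\phi_0+\sum_{l=1}^d(2v_l-1)\phi_l\Big)$$

satisfies Assumption 3 and gives $\eta\equiv0$.

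*Mixing and coverage.* From any state, rest is reached within $2K+1$ steps. Under $\pi_0$, the chain is therefore at rest at time $2K+1$ with probability at least $(1-1/(2K))^{2K+1}\ge1/8$. Assumption 1 follows with $\tau=6(2K+1)$.

Under $\pi_0$, a cycle from one entry to the next has expected length at most $3K+3$. On average it visits (rest, $1$) exactly $K$ times, so that pair has $\mu\ge1/6$.

The other pairs that $\pi^\theta$ can reach from $\beta$ lie at entries, at states of type $+$, or at $y_{\sigma_l}$. Each is visited at most once, with probability at most $p$, where $p=1/(DW)$ in the layers and $p=1/D$ otherwise. A cycle of $\pi_0$ visits such a pair with probability at least $p/24$. Indeed, it enters the layers with probability $1/2$, has type $+$ in a given layer with probability at least $1/6$, and takes the required action with probability $1/2$. Thus $\nu^{\pi^\theta}/\mu\le24(3K+3)/(2K)\le72$.

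*The signs are hidden.* Draw all signs and partitions independently and uniformly. Start the trajectory from $\beta$, and give the learner its first $n$ complete cycles. Fix a block $l$, and generate $m$ passages through it in advance, to be used as needed.

Cut each passage through the layers wherever action $0$ redraws the type. This produces segments. Mark the initial segment of each passage first and the final one last. Exclude the following events:

* more than $m$ passages are needed, which has probability at most $n/(Dm)\le1/100$;
* some first or last segment has more than $K/2$ layers, which has probability at most $2m2^{-K/2}\le2^{-9}$;
* some passage reaches $o_K$, which has probability at most $m2^{1-K}\le2^{-19}$.

Outside these events, the learner's data can be simulated from the actions, the observations of Lemma 3, and randomness independent of $\sigma_l$. The laws of the data given $\sigma_l=+1$ and given $\sigma_l=-1$ are therefore within $0.06+2(0.0125)<0.1$ in total variation.

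Finally, with $\kappa=\gamma^{K+1}/12\ge1/48$,

$$J_0(\theta)-\min J_0=\frac\kappa D\sum_{l\le D}\big(\theta_l1\{\sigma_l=1\}+(1-\theta_l)1\{\sigma_l=-1\}\big).\tag{8}$$

For any learner, each summand has expectation at least $(1-0.1)/2$. The loss (8) thus has mean at least $0.45\kappa$, and it never exceeds $\kappa$. It therefore exceeds $\kappa/4>1/200$ with probability greater than $1/4$. The same must hold for some fixed instance. □

We next treat the model of [5,11]. There $N=0$, and the learner receives $n$ independent transitions whose pairs have law $\mu$. The coverage condition $\nu^\pi\le C\mu$ holds for *every* SRP $\pi$. The learner is given a finite class $\mathcal F$ of $[0,H]$-valued functions containing the optimal action-value function $Q^*$, and it may return any policy. As before, $\mu$ is unknown. Our lower bound uses this, whereas the family in [11] has a single $\mu$.

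**Theorem 3.** *In this model, fix $\gamma=3/4$, $C=9$ and $\varepsilon=1/200$. Let $1\le d\le cM$, where $c>0$ is a small absolute constant. Over instances with at most $M$ pairs and $|\mathcal F|\le2^d$, the number of transitions necessary and sufficient to return an $\varepsilon$-optimal policy with probability $9/10$ is $\Theta(d^{1/3}M^{2/3})$. The upper bound holds for every fixed $\gamma,C,\varepsilon$.*

**Proof.** For the upper bound, let $T(Q)$ be the statistic of Lemma 2 for $\delta=g_0+\gamma\min_{a'}Q(j,a')-Q(i,a)$. Let $\hat Q$ minimize $T$ over $\mathcal F$, let $e$ be its residual, and let $\hat\pi$ be its greedy policy. Put $b'=2H^2\sqrt{n\log(40|\mathcal F|)}$.

With probability at least $9/10$, every $T(Q)$ is within $b'$ of its mean. The mean at $Q^*$ is zero, so the mean at $\hat Q$ is at most $2b'$. By (2),

$$\sum_x\mu(x)|e(x)|\le4\sqrt{(M+n)b'}/n .$$

As in [21], apply the identity (1) to $\hat\pi$ and to an optimal policy $\pi^*$, and use that $\hat\pi$ is greedy. This bounds the excess cost of $\hat\pi$ by

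$$H\sum_x\big(\nu^{\hat\pi}(x)-\nu^{\pi^*}(x)\big)e(x)\le8CH\sqrt{(M+n)b'}/n .$$

Since $d\le M$, the right side is at most $\varepsilon$ when $n$ is a large constant times $d^{1/3}M^{2/3}$.

For the lower bound, use the construction of Theorem 2 with $K=2$ and $D=d$, and delete action $0$ except at the entries. All policies now have the same action-value function. It is determined by the signs, so $|\mathcal F|=2^d$.

Let $\mu$ choose a block uniformly, and then one of six options uniformly: its entry with a uniform action, layer 1, layer 2, $y_+$, $y_-$, or rest. Within a layer, it draws a type from $\rho$ and then a uniform state of that type. No policy reaches $o_1$ from $\beta$. The ratio $\nu^\pi/\mu$ is at most $(1/4)/(1/36)=9$ in the layers, and at most $6$ elsewhere.

A sampled transition from the entry into layer 1 is a first segment $\{1\}$. A transition from layer 1 is an unmarked segment $\{1,2\}$, and one from layer 2 is a last segment $\{2\}$. If $n\le dm/100$, a given block receives at most $m$ samples with probability at least $0.99$. Lemma 3 again bounds by $0.1$ the distance between the data laws for its two signs, and the argument following (8) applies. Finally, $dm=\Theta(d^{1/3}M^{2/3})$. □

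### 4.3. A lower bound for safe learners that choose their actions

Theorem 2 uses the fact that the learner cannot run the policies it evaluates. In the presence of a constraint, the exponent $2/3$ persists when it can.

**Theorem 4.** *There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$, $M^{-1/7}\le\varepsilon\le1/120$ and $0\le\eta\le\varepsilon$. There is a problem with at most $M$ pairs, $N=1$, $d=2$, $\gamma=1/2$, $\tau=1$, $C=8$ and $R=2$ for which the following holds. Consider a $1/10$-safe learner that starts in stationarity, chooses its actions adaptively without resets, and uses*

$$n\le c\max\Big\{\frac{M^{2/3}}{\varepsilon^{4/3}},\ \frac{\eta^2M}{\varepsilon^2\log^2M}\Big\}\tag{9}$$

*transitions. Then there is an instance satisfying Assumptions 1–3, with an $\varepsilon$-benchmark and with $\sup_\theta\eta(\theta)\le\eta$, on which it returns an $\varepsilon$-good parameter with probability less than $1/4$.*

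**Proof.** We may take $n$ to be the integer part of the right side of (9). Put $W=\lfloor M/2\rfloor$, $\lambda=n/W$ and $s=40\varepsilon$. Constants implied by $O(\cdot)$ are absolute. We choose $c$ small and then $M_0$ large.

*The instances.* State $i\in\{1,\dots,W\}$ carries numbers $u_i\in[\lambda,1]$ and $r_i\in[-3s,3s]$. Whatever the action, the next state has law $q(i)=u_i/\sum_ju_j$. Action $0$ has $g_0=1$ and $g_1=0$. Action $1$ has $g_0=0$, and its cost $g_1$ is Bernoulli with mean $(1+r_i)/2$.

Let $\beta$ and $\pi_0$ be uniform, and let $\alpha_1=1/2$. The policy $\pi^\theta$ chooses action $1$ with probability $\theta$ in every state; we suppress the unused second coordinate. Then

$$J_0(\theta)=2(1-\theta),\qquad J_1(\theta)=\theta(1+\omega),\qquad\omega=\tfrac12\sum_i\big(\beta(i)+q(i)\big)r_i .$$

The critic is $Q_v(i,a)=2v_{a+1}$. It is exact for $g_0$. For $g_1$, the function $(a+\theta)/2$ has residual $ar_i/2$, so $\eta(\theta)^2\le\sum_iq(i)r_i^2$.

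*Reduction to two priors.* Associate with $(u,r)$ a *record*. It consists of a Poisson($u$) number $k$ and independent signs $z_1,\dots,z_k$ with mean $r$. We shall construct laws $F_0,F_1$ for $(u,r)$, with expectations $E_0,E_1$, that have three properties.

(a) Under both laws, $1.9\lambda\le Eu\le3\lambda$ and $|E(ur)|\le\lambda s/1000$.

(b) $|E_0r|\le s/1000$, $E_1r\ge0.32s$ and $E_0(ur^2)\le\lambda\eta^2/1000$.

(c) The laws of $W$ independent records under $F_0$ and $F_1$ are within total variation distance $0.01$.

Assume these for now, and draw the $(u_i,r_i)$ independently from $F_0$ or from $F_1$. Since $u\le1$, the variances of $\sum u_i$, $\sum u_ir_i$ and $W^{-1}\sum r_i$ are $O(n)$, $O(ns^2)$ and $O(s^2/W)$. By the Chebyshev and Markov inequalities, the instance is *typical* with probability at least $0.99$. This means that $1.5n\le\sum u_i\le4n$ and

$$|\omega|\le s/100,\quad\sum_iq(i)r_i^2\le\eta^2\quad\text{under }F_0;\qquad\omega\ge s/7\quad\text{under }F_1 .$$

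A typical instance has $\beta\le4q$, so Assumption 2 holds with $C=8$.

In a typical $F_1$-instance, every $\theta>1/2-2\varepsilon$ is infeasible. In a typical $F_0$-instance, the benchmark is $(1/2-\varepsilon)/(1+\omega)\ge1/2-1.2\varepsilon$. Every $\varepsilon$-good parameter there exceeds $1/2-2\varepsilon$.

Reveal to the learner, at every step, a sample of the cost of action $1$. Its own actions then give it no further information. Given the instance and the total count, the entries of the $W$ records, labelled by their states and put in random order, are independent observations of this kind. Under either prior, there are more than $n$ entries with probability at least $0.98$. By (c), the two laws of the learner's output are within $0.05$.

By safety, the learner returns some $\theta>1/2-2\varepsilon$ with probability at most $0.11$ under $F_1$. Under $F_0$ it therefore does so with probability at most $0.16$. On some typical $F_0$-instance this probability is below $1/4$, as required.

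It remains to construct the priors. Let $x$ be uniform on $\{1,2,3\}$ and let $(w_1,w_2,w_3)=(3,-3,1)$. Then

$$Ew_x=1/3,\qquad E(xw_x)=E(x^2w_x)=0.\tag{10}$$

Let $G_0$ be the law of $(\lambda x,0)$ and $G_1$ the law of $(\lambda x,sw_x)$.

*Case 1: the first term of (9) is the larger.* Here $\lambda=O(c\varepsilon)$, because $\varepsilon\ge M^{-1/7}$. Let $F_j$ equal $G_j$ with probability $1-\lambda$ and the point $(1,0)$ with probability $\lambda$. Properties (a) and (b) follow from (10).

Under $F_0$, each record $(k,z)$ has probability at least $\lambda e^{-1}2^{-k}/k!$. Its probabilities under the two priors differ by at most $2^{-k}/k!$ times

$$\Big|E\Big[e^{-\lambda x}(\lambda x)^k\Big(\prod_{j\le k}(1+sw_xz_j)-1\Big)\Big]\Big| .$$

This is zero for $k=0$. By (10), it is $O(\lambda^3s)$ for $k=1$ and $O(\lambda^3s+\lambda^2s^2)$ for $k=2$. For $k\ge3$, it is at most $3s(6\lambda)^k$. It is thus $O(\lambda^2s^2)$ uniformly in $k$.

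One record therefore has $\chi^2$-divergence $O(\lambda^3s^4)$. The $W$ records have Kullback–Leibler divergence $O(n^3\varepsilon^4/W^2)=O(c^3)$, which gives (c).

*Case 2: the second term is the larger.* Let $L=\lceil2\log W\rceil$. Then $L^2\lambda=O(c\eta^2/\varepsilon^2)$, and in particular $L^2\lambda\le1/4$.

For a polynomial $P$ of degree less than $L$, Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2L^2\max_{[0,1]}|P|$. It follows that $\max_{[0,1]}|P|\le2\max_{[\lambda,1]}|P|$, and hence that

$$|\lambda x\,(P(\lambda x)-P(0))|\le36L^2\lambda^2\max_{[\lambda,1]}|P|,\qquad x=1,2,3 .$$

By the Hahn–Banach and Riesz theorems, this functional of $P$ is represented by a signed measure on $[\lambda,1]$ of total variation at most $36L^2\lambda^2$. Dividing that measure by $u$ gives a signed measure $\psi_x$ with

$$\int u\,d\psi_x=0,\qquad\int u^k\,d\psi_x=(\lambda x)^k\quad(2\le k\le L),\qquad\int u\,d|\psi_x|\le36L^2\lambda^2 .$$

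Write $[r]$ for the unit mass at $r$, and let

$$\psi=\frac13\sum_{x=1}^3\psi_x\otimes\big([sw_x]-[0]\big).$$

Its total mass is zero, and $\int u\,d|\psi|\le72L^2\lambda^2$. Since $u\ge\lambda$, its positive and negative parts $\psi^\pm$ have a common mass $a\le36L^2\lambda$. Define

$$F_0=\frac{G_0+\psi^+}{1+a},\qquad F_1=\frac{G_1+\psi^-}{1+a}.$$

The bounds on $\psi$ give (a) and (b) for small $c$. In particular, $E_0(ur^2)=O(s^2L^2\lambda^2)=O(c\lambda\eta^2)$.

By construction, $E_0(u^kr^j)=E_1(u^kr^j)$ for $0\le j\le k\le L$; for $k=1$ this uses (10). Expand $e^{-u}$ in the probability

$$E\Big[\frac{e^{-u}u^k}{2^kk!}\prod_{j\le k}(1+rz_j)\Big]$$

of a record. All terms of degree at most $L$ in $u$ agree under the two priors. Since $u\le1$, the remaining terms contribute at most $\sum_{t>L}2^t/t!=o(1/W)$ to the total variation distance of one record. This gives (c) and completes the proof. □

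**Remark 2.** The instances of Theorem 4 are irreducible under every SRP, as assumed in [2]. In the range of that theorem, the third term of (4) is dominated by the first. For $\eta\le\varepsilon/192$, the bounds (4) and (9) therefore agree up to logarithms, simultaneously in $M$, $\varepsilon$ and $\eta$.

## 5. Conclusions

Under mixing and coverage, features that are exact for one benchmark policy reduce the required trajectory length from the size $M$ of the look-up table to about $d^{1/3}M^{2/3}$. Feasibility can be guaranteed at that length without trusting the features. In the worst case no further polynomial saving is possible. For safe learners at fixed $d$ and fixed accuracy, the saving starts to disappear once the Bellman error exceeds about $M^{-1/6}$.

Three limitations remain. The algorithm solves nonconvex problems over the parameter cubes, and we give no polynomial bound on its running time. Coverage is assumed for the whole actor class. Finally, the lower bounds settle the dependence on $d$ and on $\varepsilon$ separately, and their optimal joint dependence is open.
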